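\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\mathop{\rm Tr}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}

\begin{document}

\begin{center}{\large \bf
A random Lambert continued fraction for chaotic scattering\\ and the Sine$_\beta$ process}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}\small
At a fixed energy, the scattering matrix of a chaotic cavity with $N$ ideal channels belongs to a circular ensemble, and its inverse time delay matrix belongs to a Laguerre ensemble with an external charge proportional to $N$. We show that these begin an infinite sequence of independent random matrices, with charges $0,N/2,N,3N/2,\dots$, which give the whole energy dependence through a continued fraction. This holds for all $N$ when $\beta=1,2,4$, and for all $\beta>0$ when $N=1$. It follows that, for every $\beta>0$, the Sine$_\beta$ process is exactly the set of reciprocal eigenvalues of a compact tridiagonal matrix built from independent gamma and Student variables. The $k\times k$ truncation gives the correct number of points in a fixed bounded interval with probability $1-O(e^{-ck\log k})$. From this we prove that the law of Sine$_\beta$ in any bounded interval is analytic in $\beta$, in total variation norm, throughout the half plane ${\rm Re}\,\beta>0$.
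\end{quote}

\section{Introduction}

Two exactly known probability density functions (p.d.f.'s) describe scattering by a chaotic cavity at one energy. The scattering matrix is distributed according to the Poisson kernel \cite{Hu63,Br95}, which for ideal leads is Dyson's circular ensemble. The reciprocal delay times, which come from its first energy derivative, form a Laguerre ensemble \cite{BFB97}. Baker, Forrester and Pearce \cite{BFP98} studied the two side by side, as log-gases with an external charge proportional to the number of channels $N$, and extended several of their properties beyond $\beta=1,2,4$. Here we will show that every higher derivative brings in one further ensemble with an extensive charge, independent of the earlier ones.

We work throughout in one of two settings.
\begin{itemize}
\item[(A)] $\beta=1,2$ or $4$, $N\ge1$, and matrices have entries in $\FF=\mathbb R,\mathbb C$ or $\mathbb H$ respectively.
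\item[(B)] $\beta>0$ is arbitrary, $N=1$ and $\FF=\mathbb R$.
\end{itemize}
Quaternion matrices are regarded as complex matrices of twice the size. For a self-adjoint one, each Kramers pair of eigenvalues is counted once, also in $\det$ and $\Tr$. With $p_n:=1+\beta(n-1)/2$, consider the following p.d.f.'s on $N\times N$ self-adjoint matrices: the Cauchy ensemble
\begin{equation}\label{cauchy}
\frac1C\det(1+u^2)^{-p_N-\beta q/2},
\end{equation}
and the Laguerre ensemble
\begin{equation}\label{laguerre}
\frac1C(\det\gamma)^{\beta q}\,e^{-\beta\Tr\gamma/2},\qquad \gamma>0 .
\end{equation}
In both, $q\ge0$ is an external charge. The eigenvalues of $\gamma$ form a log-gas with a charge $q$ fixed at the origin. Those of $(1+iu)(1-iu)^{-1}$ form the log-gas on the circle with a charge $q$ fixed at $-1$.

Let $u_0,\gamma_0,u_1,\gamma_1,\dots$ be independent, where
\begin{equation}\label{charges}
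u_k \mbox{ has p.d.f.~(\ref{cauchy}) with } q=kN,\qquad
\gamma_k \mbox{ has p.d.f.~(\ref{laguerre}) with } q=(k+\tfrac12)N,
\end{equation}
and put $c_k:=(1+u_k^2)^{1/2}$. Our subject is the continued fraction generated by
\begin{equation}\label{rec}
K_k(E)=u_k+c_k\Big(\frac{\gamma_k}{E}-u_k-K_{k+1}(E)\Big)^{-1}c_k,\qquad k\ge0,
\end{equation}
and the associated self-adjoint block tridiagonal matrix $J=[J_{jk}]_{j,k\ge0}$ with
\begin{equation}\label{J}
J_{kk}=\gamma_k^{-1/2}(u_k+u_{k+1})\gamma_k^{-1/2},\qquad
J_{k,k+1}=\gamma_k^{-1/2}c_{k+1}\gamma_{k+1}^{-1/2}.
\end{equation}
For $N=1$ the $u_k$ are Student variables and the $\gamma_k$ are gamma variables, with p.d.f.'s proportional to
\begin{equation}\label{scalar}
(1+u^2)^{-1-k\beta/2}\qquad\mbox{and}\qquad \gamma^{(k+1/2)\beta}e^{-\beta\gamma/2}.
\end{equation}
If they are frozen at their most probable values $u_k=0$ and $\gamma_k=2k+1$, then (\ref{rec}) becomes Lambert's expansion
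$$
\tan E=\cfrac{E}{1-\cfrac{E^2}{3-\cfrac{E^2}{5-\cdots}}} .
$$

In Section 2 we will prove that, in both settings, $K_0(E)$ has the same law as the reaction matrix of the cavity, as a function of the energy $E$ (Theorem \ref{t1}). This gives the joint law of all energy derivatives of the scattering matrix.

In Section 3 it is deduced that the reciprocal eigenvalues of $J$ form the Sine$_\beta$ process, which is the bulk state of the log-gas (Theorem \ref{t2}). For $N=1$ we show that the truncations of $J$ reproduce the number of points in a bounded interval with an error probability that decays faster than any exponential (Theorem \ref{t3}).

In Section 4 this rate is used to prove that the bulk state, restricted to any bounded interval, is an analytic function of $\beta$ for ${\rm Re}\,\beta>0$ (Theorem \ref{t4}). Thus no bounded local observable of the log-gas has a singularity at any positive temperature.

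\section{The energy dependent scattering matrix}

\subsection{Physical origin of the reaction matrix}

In the random matrix description of a cavity \cite{FS26}, the levels of the closed system have bulk statistics, and each level couples to the leads with independent Gaussian amplitudes. To define this model we need two known facts about the circular ensemble, whose angles $\phi_1,\dots,\phi_n\in(-\pi,\pi]$ have p.d.f.
\begin{equation}\label{circ}
f(\phi)=\frac1C\prod_{1\le j<l\le n}|e^{i\phi_j}-e^{i\phi_l}|^\beta .
\end{equation}
Both hold for all $\beta>0$.
\begin{itemize}
\item[(F1)] As $n\to\infty$ the points $n\phi_j/2$ converge in law to a simple stationary point process $\{x_j\}$ of density $1/\pi$ \cite{KS09,Na14,VV17}. This is the Sine$_\beta$ process of \cite{VV09}, scaled to have mean spacing $\pi$. We use this scale throughout.
\item[(F2)] The number of angles in an arc of length $\ell$ has variance at most $C_\beta\log(2+n\ell)$ \cite{NV21b}.
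\end{itemize}

Attach to the points $x_j$ weights $W_j$, independent of each other and of the points. In case (A), $W_j=v_jv_j^\dagger$, where $v_j\in\FF^N$ has p.d.f.~proportional to $e^{-\beta|v|^2/2}$. In case (B), $W_j>0$ has p.d.f.~proportional to $w^{\beta/2-1}e^{-\beta w/2}$. In both cases $\langle W_j\rangle=1$. The reaction matrix and the scattering matrix for ideal leads are
\begin{equation}\label{K}
K(E):=\lim_{R\to\infty}\sum_{|x_j|\le R}\frac{W_j}{x_j-E},\qquad
S(E):=\frac{1+iK(E)}{1-iK(E)} .
\end{equation}
Almost surely $\sum_j\|W_j\|/x_j^2<\infty$. So the series for $K(E)-K(0)$ converges absolutely to a meromorphic function which is analytic at $0$. The limit defining $K(0)$ exists in probability, by (\ref{tail}) below. Random functions of this type are studied in \cite{AW15}, and case (B) is the function used by Najnudel and Vir\'ag \cite{NV21a} to construct the bead process.

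The law of $S(0)$ was obtained from a Hamiltonian model by Brouwer \cite{Br95}, and the joint law of $S(0)$ and $S'(0)$ by Brouwer, Frahm and Beenakker \cite{BFB97,BFB99}; see \cite{GST18} for non-ideal leads. The correlator of two matrix elements at different energies is also known \cite{VWZ85}. The problem of describing the joint law at several energies is raised, for example, in \cite{GM98}. The following theorem describes the law of the entire function.

\begin{theorem}\label{t1}
In cases (A) and (B), the matrix $J$ of (\ref{J}) is almost surely a compact operator. The meromorphic function
\begin{equation}\label{K0}
K_0(E):=u_0+E\,c_0\gamma_0^{-1/2}\big[(1-EJ)^{-1}\big]_{00}\,\gamma_0^{-1/2}c_0
\end{equation}
is the value of the continued fraction (\ref{rec}), and it has the same law as the function $K(E)$ of (\ref{K}).
\end{theorem}

Here and below $[\,\cdot\,]_{00}$ denotes the top left $N\times N$ block. The proof occupies the next three subsections.

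\subsection{Convergence of the continued fraction}

Call an index $k\ge1$ {\it good} if $\|u_k\|\le k^{1/4}$ and $\|\gamma_k^{-1}\|\le k^{-3/4}$.

\begin{lemma}\label{l1}
The probability that $k$ is not good is at most $C^kk^{-\beta k/4}$. The constant $C$ depends only on $N$ and $\beta$, and in case (B) it is bounded for $\beta$ in compact subsets of $(0,\infty)$.
\end{lemma}

\noindent{\it Proof.} Relative to the law of $u_0$, the law of $u_k$ has a density proportional to $\det(1+u^2)^{-\beta Nk/2}$. This is at most $k^{-\beta k/4}$ when $\|u\|>k^{1/4}$. It is at least $2^{-\beta N^2k/2}$ when $\|u\|\le1$, which bounds the normalization from below.

Next put $y_k=\gamma_k/((2k+1)N)$. Relative to the law of $y_0$, the law of $y_k$ has a density proportional to $(e^{-\Tr y}\det y)^{\beta Nk}$. Since $xe^{-x}\le\min(x,1)$, the bracket is at most the smallest eigenvalue of $y$, which is less than $k^{-1/4}$ when $\|\gamma_k^{-1}\|>k^{-3/4}$. On the set $1\le y\le2$ the bracket is bounded below, and this again controls the normalization. \hfill$\square$

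\medskip
If $k$ and $k+1$ are good, then
\begin{equation}\label{small}
\|J_{kk}\|\le3k^{-1/2},\qquad\|J_{k,k+1}\|\le3k^{-1/2}.
\end{equation}
By the Borel--Cantelli lemma this holds for all large $k$, so $J$ is compact.

Let $J^{(k)}$ be $J$ with its first $k$ block rows and columns deleted, and define $K_k$ by (\ref{K0}) with $u_k,\gamma_k,J^{(k)}$ in place of $u_0,\gamma_0,J$. With $t=1/E$, the Schur complement formula gives
\begin{align*}
\big[(t-J^{(k)})^{-1}\big]_{00}^{-1}
&=t-J_{kk}-J_{k,k+1}\big[(t-J^{(k+1)})^{-1}\big]_{00}J_{k+1,k}\\
&=\gamma_k^{-1/2}\big(t\gamma_k-u_k-K_{k+1}\big)\gamma_k^{-1/2},
\end{align*}
which is (\ref{rec}). Terminating the fraction by putting $u_k$ in place of $K_k$ amounts to replacing $J$ in (\ref{K0}) by its top left $k\times k$ array of blocks, which we denote by $J_{[k]}$. Padded with zeros, $J_{[k]}$ tends to $J$ in norm. Hence the convergents tend to $K_0(E)$ whenever $1-EJ$ is invertible.

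\subsection{A recurrence for the Cauchy ensemble}

We now introduce a finite model. In case (A), let $X$ range over the $n\times n$ self-adjoint matrices and let $dX$ be Lebesgue measure. In case (B), let $X$ range over the real symmetric tridiagonal matrices with diagonal entries $a_j$ and off-diagonal entries $b_j>0$, and put
$$
dX:=\prod_{j=1}^n da_j\prod_{j=1}^{n-1}b_j^{\beta(n-j)-1}db_j .
$$
In both cases let ${\cal C}_n(q)$ be the probability measure proportional to
$$
\det(1+X^2)^{-p_n-\beta q/2}\,dX .
$$
For $n=N$ this is (\ref{cauchy}). For $n>N$ we separate the first $N$ rows and columns, and define
\begin{equation}\label{F}
X=\begin{pmatrix}u&B\\B^\dagger&X'\end{pmatrix},\qquad F_X(t):=u+B(t-X')^{-1}B^\dagger ,
\end{equation}
so that
\begin{equation}\label{schur}
\big[(t-X)^{-1}\big]_{00}=\big(t-F_X(t)\big)^{-1}.
\end{equation}

The next lemma says that removing $N$ rows and columns raises the external charge by $N$. The change of variables in its proof is a block form of the one by which Hua evaluated the normalization of the Cauchy ensemble \cite[Ch.~2]{Hu63}. Its probabilistic meaning was developed in \cite{BO01,Ne02}. What we need in addition is its effect on the function $F_X$.

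\begin{lemma}\label{l2}
Let $n>2N$ and $q\ge0$, and let $X$ have law ${\cal C}_n(q)$. Then
\begin{equation}\label{step}
F_X(t)=u+c\Big(t\Lambda-u-(1+\Lambda)^{1/2}F_{\tilde X}(t)(1+\Lambda)^{1/2}\Big)^{-1}c,\qquad c=(1+u^2)^{1/2},
\end{equation}
where $u,\Lambda,\tilde X$ are independent, $u$ has law ${\cal C}_N(q)$, $\tilde X$ has law ${\cal C}_{n-N}(q+N)$, and the $N\times N$ matrix $\Lambda>0$ has p.d.f.~proportional to
\begin{equation}\label{Lambda}
(\det\Lambda)^{\beta(q+N/2)}\det(1+\Lambda)^{-p_n-\beta(q+N/2)} .
\end{equation}
\end{lemma}

\noindent{\it Proof.} We have $dX=du\,dB\,dX'$. In case (B) this holds with $B=(b_1,0,\dots,0)$ and $dB=b_1^{\beta(n-1)-1}db_1$. Change variables from $(u,B,X')$ to $(u,D,\tilde X)$ by
$$
B=cD,\qquad X'=D^\dagger uD+Y^{1/2}\tilde XY^{1/2},\qquad\mbox{where } Y:=1+D^\dagger D .
$$
The map is triangular, and
$$
dB=\det(1+u^2)^{\beta(n-N)/2}\,dD,\qquad dX'=(\det Y)^{p_{n-N}}\,d\tilde X .
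$$
In case (A) these are the standard Jacobians of linear maps. In case (B), $Y={\rm diag}(y,1,\dots,1)$, so $\tilde X$ is again tridiagonal. To obtain $X'$, its first diagonal entry is multiplied by $y$ and shifted, and its first off-diagonal entry is multiplied by $y^{1/2}$. This gives the stated factor $y^{1+\beta(n-2)/2}$.

The Schur complement of the block $1+iu$ in $1+iX$ is
$$
1+iX'+B^\dagger(1+iu)^{-1}B=1+iX'+D^\dagger(1-iu)D=Y^{1/2}(1+i\tilde X)Y^{1/2}.
$$
Therefore
$$
\det(1+X^2)=\det(1+u^2)\,(\det Y)^2\det(1+\tilde X^2).
$$
Put $G:=DD^\dagger$, so that $\det Y=\det(1+G)$. Since $p_n=p_N+\beta(n-N)/2=p_{n-N}+\beta N/2$, the measure ${\cal C}_n(q)$ is proportional to the product
$$
\frac{du}{\det(1+u^2)^{p_N+\beta q/2}}\;\frac{dD}{\det(1+G)^{p_n+\beta(q+N/2)}}\;\frac{d\tilde X}{\det(1+\tilde X^2)^{p_{n-N}+\beta(q+N)/2}} .
$$
This proves independence and identifies the laws of $u$ and $\tilde X$. The image of $dD$ under $D\mapsto G$ is the Wishart measure, proportional to $(\det G)^{\beta(n-N)/2-p_N}dG$. Setting $\Lambda=G^{-1}$, for which $dG=(\det\Lambda)^{-2p_N}d\Lambda$, gives (\ref{Lambda}).

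For (\ref{step}) we may suppose that $D=(G^{1/2},0)$. In case (B) this is already so. In case (A) it is achieved by a unitary change of basis in $\FF^{n-N}$ which depends only on $D$. This does not alter $F_X$. Since the law of $\tilde X$ is invariant under conjugation, it also preserves that law and the independence of $\tilde X$ from $(u,G)$. Now $Y={\rm diag}(1+G,1)$, and the definition (\ref{F}) gives
$$
F_{X'}=G^{1/2}uG^{1/2}+(1+G)^{1/2}F_{\tilde X}(1+G)^{1/2}.
$$
By (\ref{schur}) applied to $X'$, we also have $F_X=u+cG^{1/2}(t-F_{X'})^{-1}G^{1/2}c$. Together these give (\ref{step}). \hfill$\square$

\subsection{The limit $n\to\infty$}

Let $X$ have law ${\cal C}_n(0)$. We will compute in two ways the limiting joint law of the Taylor coefficients of $F_X(n/E)$ at $E=0$.

For the first computation, fix $k$ and apply Lemma \ref{l2} $k$ times. At step $j=0,\dots,k-1$ the matrix $X_j$ has size $n-jN$ and charge $jN$, and the lemma produces independent matrices $u_j$ and $\Lambda_j$. The law of $u_j$ is exactly as in (\ref{charges}). By (\ref{Lambda}) and dominated convergence, $n\Lambda_j$ converges in law to $\gamma_j$. With $F_j:=F_{X_j}(n/E)$, equation (\ref{step}) reads
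$$
F_j=u_j+E\,c_j\Big(n\Lambda_j-Eu_j-E(1+\Lambda_j)^{1/2}F_{j+1}(1+\Lambda_j)^{1/2}\Big)^{-1}c_j .
$$
The coefficient of $E^l$ in $F_j$ involves the coefficients of $F_{j+1}$ only up to order $l-2$. So the first $2k$ coefficients of $F_0$ are continuous functions of $1/n$ and of the matrices $u_j$, $n\Lambda_j$ with $j<k$. At $1/n=0$ the recurrence is (\ref{rec}). Hence the Taylor coefficients of $F_X(n/E)$ converge jointly in law to those of $K_0(E)$.

For the second computation, let $t_j$ be the eigenvalues of $X$, and let $w_j$ be the top left $N\times N$ blocks of the corresponding spectral projections. The $t_j$ have p.d.f.~proportional to
$$
\prod_j(1+t_j^2)^{-p_n}\prod_{j<l}|t_j-t_l|^\beta ,
$$
and the $w_j$ are independent of them. In case (A) the $w_j$ come from a Haar distributed matrix of eigenvectors. In case (B) they have the Dirichlet law with all parameters $\beta/2$; in that case these statements are the Jacobian formula of Dumitriu and Edelman \cite{DE02}. The substitution $t_j=\cot(\phi_j/2)$ turns the eigenvalue p.d.f.~into (\ref{circ}).

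Let $\mu_n$ be the matrix valued measure with mass $nw_j$ at the point $n/t_j=n\tan(\phi_j/2)$, and put $K^{(n)}(E):=\int(x-E)^{-1}\mu_n(dx)$. Since $\sum_jw_j=1$, (\ref{schur}) gives
$$
1+\frac En K^{(n)}(E)=\sum_j\frac{w_j}{1-Et_j/n}=\Big(1-\frac EnF_X(n/E)\Big)^{-1},
$$
and so
\begin{equation}\label{FK}
F_X(n/E)=K^{(n)}(E)\Big(1+\frac EnK^{(n)}(E)\Big)^{-1}.
\end{equation}

The matrices $nw_j$ are exchangeable and have bounded second moments, and any fixed number of them converge in law to independent copies of $W_1$. By (F1), $\mu_n$ therefore converges vaguely, in law, to $\mu:=\sum_jW_j\delta_{x_j}$. The Taylor coefficients of $K^{(n)}$ are $\int x^{-l-1}\mu_n(dx)$, $l\ge0$. The contributions to them from $\varepsilon<|x|\le R$ converge jointly in law to those for $\mu$, and it remains to bound the other contributions uniformly in $n$.

The mean of $\mu_n$ is $\pi^{-1}(1+x^2/n^2)^{-1}dx$ times the identity, and the same expression gives the mean density of its atoms. So there is an atom in $|x|\le\varepsilon$ with probability at most $2\varepsilon/\pi$. For $l\ge1$, the region $|x|>R$ contributes $O(1/R)$ in mean norm.

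For $l=0$ we use cancellation. Because $\sum_j(nw_j-1)=0$, exchangeability gives $\langle\Tr(nw_i-1)(nw_j-1)\rangle\le0$ for $i\ne j$. Hence a sum of $m$ of the matrices $nw_j-1$ has mean square norm $O(m)$. Let $M_n(x)$ be the $\mu_n$-mass of the interval between $0$ and $x$, minus its mean. With (F2) we obtain $\langle\|M_n(x)\|\rangle\le C|x|^{1/2}$ for $|x|\ge1$. The mean measure is even, so it contributes nothing to the symmetric integral of $1/x$. An integration by parts now gives
\begin{equation}\label{tail}
\Big\langle\Big\|\int_{R<|x|\le R'}\frac{\mu_n(dx)}{x}\Big\|\Big\rangle\le CR^{-1/2},\qquad 1\le R<R'\le\infty .
\end{equation}
By Fatou's lemma the same bound holds for $\mu$ when $R'<\infty$, which shows that the limit defining $K(0)$ exists in probability.

Thus the Taylor coefficients of $K^{(n)}$ converge jointly in law to those of $K$. By (\ref{FK}), so do those of $F_X(n/E)$. Comparing the two computations, we see that the sequences of Taylor coefficients of $K$ and $K_0$ have the same law. Both functions are meromorphic in the plane and analytic at $0$, so they are determined by these sequences. This proves Theorem \ref{t1}.

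\subsection{The energy derivatives}

By Theorem \ref{t1} we may take $K=K_0$. Write $K(E)=\sum_lm_lE^l$, and put $P_0=1$ and $P_{k+1}=\gamma_k^{-1}c_kP_k$. Iterating (\ref{rec}) gives
\begin{equation}\label{jets}
m_{2k}=P_k^\dagger u_kP_k+\cdots,\qquad m_{2k+1}=P_k^\dagger c_k\gamma_k^{-1}c_kP_k+\cdots,
\end{equation}
where the dots involve only the matrices which come before $u_k$, respectively $\gamma_k$, in the list $u_0,\gamma_0,u_1,\gamma_1,\dots$. The $P_k$ are invertible. So the derivatives of $K$, or of $S$, of orders $0,\dots,l$ determine and are determined by the first $l+1$ matrices of the list. The new matrix at order $l$ has external charge $lN/2$.

To see the first terms for $S$, let $\Sigma:=c_0(1-iu_0)^{-1}$, which is a unitary square root of $S(0)$. Let $T:=\gamma_0/E-K_1(E)$. By (\ref{rec}) and the Woodbury formula,
$$
(1-iK)^{-1}=(1-iu_0)^{-1}+i\Sigma(T-i)^{-1}\Sigma .
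$$
Since $S=2(1-iK)^{-1}-1$, it follows that
\begin{equation}\label{Sexp}
\Sigma^{-1}S(E)\Sigma^{-1}=\frac{T+i}{T-i}=1+2iE\gamma_0^{-1}+2iE^2\gamma_0^{-1}(i+u_1)\gamma_0^{-1}+\cdots .
\end{equation}
This does not involve $u_0$, and so it is independent of $S(0)$. The symmetrized time delay matrix is $2\gamma_0^{-1}$, which recovers the Laguerre ensemble of \cite{BFB97}. The second derivative is governed by the Cauchy ensemble with charge $N$.

As a check on the exponents in (\ref{charges}), take $N=1$. The phase of (\ref{Sexp}) is $2\arctan(1/T)$, and its coefficient of $E^3$ is
$$
2\big(u_1^2-\tfrac13\big)\gamma_0^{-3}+2(1+u_1^2)\gamma_1^{-1}\gamma_0^{-2}.
$$
For $\beta>4$ we have $\langle u_1^2\rangle=1/(\beta-1)$, $\langle\gamma_1^{-1}\rangle=1/3$ and $\langle\gamma_0^{-3}\rangle=\langle\gamma_0^{-2}\rangle\beta/(\beta-4)$. The mean of the coefficient is therefore zero, as one expects from translation invariance in $E$.

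\section{A tridiagonal matrix for the bulk state}

\subsection{Motivation}

For a finite number of particles and general $\beta$, matrix models and recurrences with independent parameters are known for the Gaussian and Laguerre ensembles \cite{DE02}, the circular ensemble \cite{KN04}, and the circular ensemble with an external charge \cite{FR06,BNR09}. The recurrence of Forrester and Rains \cite{FR06} also uses variables of Cauchy type. In the bulk limit, the Gaussian and circular models become diffusions \cite{KS09,VV09}. Valk\'o and Vir\'ag \cite{VV17} realized Sine$_\beta$ as the spectrum of a Dirac operator driven by hyperbolic Brownian motion, and coupled it to the finite circular ensemble with an error that decays as a power of $n$ \cite{VV20}. For $\beta=2$, the reciprocals of the points of the sine process arise as the scaled large eigenvalues of the Cauchy ensemble in the work of Borodin and Olshanski \cite{BO01}.

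The matrix (\ref{J}) differs from the finite models in that it remains discrete after the limit has been taken.

\begin{theorem}\label{t2}
In cases (A) and (B), almost surely $J$ is injective and has simple eigenvalues. Their reciprocals form the Sine$_\beta$ process with mean spacing $\pi$.
\end{theorem}

\noindent{\it Proof.} Let $\Pi_s$ be the spectral projection of $J$ for the eigenvalue $s$, and put $\sigma_s:=c_0\gamma_0^{-1/2}[\Pi_s]_{00}\gamma_0^{-1/2}c_0$. By (\ref{K0}),
$$
K_0(E)=u_0+E\sigma_0+\sum_{s\ne0}\frac{\sigma_s}{s^2}\Big(\frac1{1/s-E}-s\Big),
$$
with $\sigma_0=0$ if $J$ is injective. The blocks $J_{k,k+1}$ are invertible, so an eigenvector whose first block vanishes is zero. Hence the rank of $\sigma_s$ equals the multiplicity of $s$. In particular the poles of $K_0$ are exactly the reciprocals of the non-zero eigenvalues.

The poles of $K$ are the points $x_j$, and its residues have rank one. Also $K(iy)/y\to0$ as $y\to\infty$ by dominated convergence, while $K_0(iy)/(iy)\to\sigma_0$. All the assertions now follow from Theorem \ref{t1}. \hfill$\square$

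\medskip
For example, the probability that Sine$_\beta$ has no point in an interval of length $s$ is the probability that the tridiagonal matrix $1-sJ$ is positive definite.

\subsection{The truncation error}

From now on we are in case (B). The truncation $J_{[k]}$ is a function of the $2k+1$ variables $u_0,\dots,u_k,\gamma_0,\dots,\gamma_{k-1}$. For an interval $I$, let ${\cal N}(I)$ and ${\cal N}_k(I)$ be the numbers of non-zero eigenvalues of $J$ and of $J_{[k]}$ whose reciprocals lie in $I$.

\begin{theorem}\label{t3}
Let $N=1$ and $L>0$, and let $\beta$ range over a compact subset of $(0,\infty)$. There are constants $C,c>0$, depending only on $L$ and this subset, such that for all intervals $I\subset[-L,L]$ and all $k\ge1$,
\begin{equation}\label{trunc}
\Pr\big({\cal N}_k(I)\ne{\cal N}(I)\big)\le Ce^{-ck\log k}.
\end{equation}
\end{theorem}

\noindent{\it Proof.} We may assume that $k$ is large. For $t\ge1/L$, let $\nu(t)$ and $\nu_k(t)$ be the numbers of eigenvalues of $J$ and of $J_{[k]}$ which exceed $t$. We will bound $\Pr(\nu_k(t)\ne\nu(t))$ uniformly in $t$. The same argument applies when eigenvalues equal to $t$ are included, and when $J$ is replaced by $-J$. This suffices, because ${\cal N}(I)$ is a sum or difference of at most two such counts.

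Put $m=\lceil k/2\rceil$ and $\eta=3(m-1)^{-1/2}$. By Lemma \ref{l1}, outside an event of probability at most $Ce^{-ck\log k}$ all indices $j\ge m-1$ are good. Suppose that this is so. By (\ref{small}), all entries of $J$ outside $J_{[m]}$ are at most $\eta$ in modulus, and thus $\|J^{(m)}\|\le3\eta\le1/(4L)$.

For $t>3\eta$ the block $t-J^{(m)}$ of $t-J$ is positive definite. So $\nu(t)$ is the number of negative eigenvalues of the $m\times m$ Schur complement
$$
A(t):=t-J_{[m]}-J_{m-1,m}^2\,g(t)\,ee^T,\qquad g(t):=\big[(t-J^{(m)})^{-1}\big]_{00},
$$
where $e$ is the last coordinate vector. Likewise $\nu_k(t)$ is the number of negative eigenvalues of the matrix $A_k(t)$ obtained by truncating $J^{(m)}$ to size $k-m$.

Expand $g(t)$ and its truncated version in powers of $1/t$. The coefficient of $t^{-l-1}$ is a sum over closed paths of length $l$, and no path of length less than $2(k-m)$ reaches the truncated part. As $2(k-m)\ge k-1$, for $t\ge1/L$ we get
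$$
\|A(t)-A_k(t)\|\le2L\eta^2\sum_{l\ge k-1}(3\eta L)^l\le\varepsilon:=4L\eta^2(3\eta L)^{k-1}.
$$
Here $\varepsilon\le Ce^{-ck\log k}$, and we may assume $\varepsilon\le1/(2L)$.

The function $g$ is decreasing for $t>3\eta$, so $A(t)-t$ is non-decreasing. Hence $A(t-\varepsilon)\le A_k(t)\le A(t+\varepsilon)$, and therefore
$$
\nu(t+\varepsilon)\le\nu_k(t)\le\nu(t-\varepsilon).
$$
If $\nu_k(t)\ne\nu(t)$, then $J$ has an eigenvalue in $[t-\varepsilon,t+\varepsilon]$. The reciprocal of this eigenvalue lies in a non-random interval of length at most $4L^2\varepsilon$. By Theorem \ref{t2}, this has probability at most $4L^2\varepsilon/\pi$. \hfill$\square$

\section{Analyticity of the bulk state in $\beta$}

\subsection{Motivation}

The free energy of the log-gas is known in closed form and is analytic for $\beta>0$ \cite{Dy62,Fo10}. This does not by itself control local probabilities. It is known that Sine$_\beta$ is the unique stationary minimizer of the free energy \cite{EHL21}, and that its pair correlation function is continuous in $\beta$ \cite{QV25}. We know of no earlier proof that the local statistics are analytic in $\beta$.

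Fix $L>0$, and let $\PP_\beta$ be the law of the configuration $\omega$ formed by the points of Sine$_\beta$ in $[-L,L)$. Write $\#\omega$ for the number of these points. For $h\ge0$, let ${\cal M}_h$ be the Banach space of complex measures on finite configurations in $[-L,L)$, with norm
$$
\|\lambda\|_h:=\int e^{h\#\omega}\,|\lambda|(d\omega).
$$
Thus $\|\cdot\|_0$ is the total variation norm.

\begin{theorem}\label{t4}
For every $L>0$ and $h\ge0$, the map $\beta\mapsto\PP_\beta$ extends from $(0,\infty)$ to an analytic map of the half plane ${\rm Re}\,\beta>0$ into ${\cal M}_h$.
\end{theorem}

In particular, the mean of any measurable function of $\omega$ which is $O(e^{h\#\omega})$ is analytic in this half plane. Examples are the probability that a bounded interval contains a given number of points, and the moments of any bounded linear statistic of compact support. No uniformity as $L\to\infty$ is asserted.

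The proof uses the fact that the map from the variables $u_k,\gamma_k$ to the points does not depend on $\beta$. Making $\beta$ complex costs a bounded factor for each variable, and (\ref{trunc}) outweighs this cost. That argument handles the numbers of points in finitely many cells. A smoothness estimate for real $\beta$ then allows the cells to shrink.

Divide $[-L,L)$ into $r$ equal half-open cells. For a vector ${\bf n}=(n_1,\dots,n_r)$ of non-negative integers, let $\pi_{\bf n}$ be the law of a configuration with $n_i$ independent uniform points in the $i$th cell. Let ${\bf n}_\infty$ and ${\bf n}_k$ be the vectors of the counts ${\cal N}$ and ${\cal N}_k$ over the cells, with ${\bf n}_0=0$. For $\beta>0$ put
$$
\PP_\beta^{\,r}:=\langle\pi_{{\bf n}_\infty}\rangle,\qquad\PP_\beta^{\,r,k}:=\langle\pi_{{\bf n}_k}\rangle .
$$
By Theorem \ref{t2}, $\PP^{\,r}_\beta$ is obtained from $\PP_\beta$ by moving each point to an independent uniform position in its own cell. Hence $\PP_\beta^{\,r}\to\PP_\beta$ weakly as $r\to\infty$.

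\subsection{$\beta$ complex}

\begin{lemma}\label{l3}
The map $\beta\mapsto\PP_\beta^{\,r}$ extends to an analytic map of ${\rm Re}\,\beta>0$ into ${\cal M}_h$. For every compact subset of this half plane and every $0<\delta\le1$, there is a constant $C_\delta$, independent of $r$, such that on this subset
\begin{equation}\label{complex}
\|\PP_\beta^{\,r}\|_h\le C_\delta\,r^\delta .
\end{equation}
\end{lemma}

\noindent{\it Proof.} For ${\rm Re}\,\beta>0$, and with $q=k+\frac12$, the integrals of the two functions in (\ref{scalar}) are
\begin{align*}
Z_k(\beta)&=\sqrt\pi\,\frac{\Gamma(\frac12+\frac{k\beta}2)}{\Gamma(1+\frac{k\beta}2)}\ \sim\ \Big(\frac{2\pi}{k\beta}\Big)^{1/2},\\
Z'_k(\beta)&=\Gamma(1+q\beta)\Big(\frac2\beta\Big)^{1+q\beta}\ \sim\ \Big(\frac{8\pi q}\beta\Big)^{1/2}\Big(\frac{2q}e\Big)^{q\beta}.
\end{align*}
They are analytic and have no zeros. The asymptotic forms as $k\to\infty$ follow from Stirling's formula, and hold uniformly on compact sets.

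Dividing by these integrals gives complex densities of total mass one. The modulus of each is the corresponding p.d.f.~at ${\rm Re}\,\beta$, multiplied by $Z_k({\rm Re}\,\beta)/|Z_k(\beta)|$ or by $Z'_k({\rm Re}\,\beta)/|Z'_k(\beta)|$. Both ratios tend to $(|\beta|/{\rm Re}\,\beta)^{1/2}$. So on the given compact set they are bounded by a constant $\kappa$ which does not depend on $k$.

Define $\PP_\beta^{\,r,k}$ for complex $\beta$ by integrating $\pi_{{\bf n}_k}$ against the product of the first $2k+1$ complex densities. The entries of ${\bf n}_k$ sum to at most $k$. So this is a finite linear combination of fixed measures $\pi_{\bf n}$, with analytic coefficients. Since each density has mass one, $\PP_\beta^{\,r,k}$ and $\PP_\beta^{\,r,k-1}$ may be written as integrals over the same $2k+1$ variables. Therefore
$$
\|\PP_\beta^{\,r,k}-\PP_\beta^{\,r,k-1}\|_h\le2\kappa^{2k+1}e^{hk}\,{\Pr}_{{\rm Re}\,\beta}({\bf n}_k\ne{\bf n}_{k-1}).
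$$
By Theorem \ref{t3} applied to each cell, and after a change of constants, the last probability is at most
$$
\min\big(1,Cre^{-ck\log k}\big)\le(Cr)^\delta e^{-c\delta k\log k}.
$$
The differences are thus summable over $k$, uniformly on the compact set, and their sum is $O(r^\delta)$. The limit of $\PP_\beta^{\,r,k}$ as $k\to\infty$ is therefore analytic and satisfies (\ref{complex}). For real $\beta$ it equals $\PP_\beta^{\,r}$, by Theorem \ref{t3}. \hfill$\square$

\subsection{$2\le\beta\le3$}

\begin{lemma}\label{l4}
There is a constant $C$, depending only on $L$ and $h$, such that
\begin{equation}\label{real}
\|\PP_\beta-\PP_\beta^{\,r}\|_h\le Cr^{-1/2},\qquad 2\le\beta\le3 .
\end{equation}
\end{lemma}

\noindent{\it Proof.} For these $\beta$ the p.d.f.~$f$ in (\ref{circ}) is twice continuously differentiable. Put $\phi_{jl}=(\phi_j-\phi_l)/2$ and $\partial_j=\partial/\partial\phi_j$. Since $\int\partial_1^2f=0$, we have $\langle(\partial_1\log f)^2\rangle=-\langle\partial_1^2\log f\rangle$, that is
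$$
{\cal I}:=\frac{\beta^2}4\Big\langle\Big(\sum_{l\ne1}\cot\phi_{1l}\Big)^2\Big\rangle=\frac\beta4\Big\langle\sum_{l\ne1}\frac1{\sin^2\phi_{1l}}\Big\rangle .
$$
We use the identity which gives the ground state energy of the Sutherland model \cite{Su71},
$$
\sum_j\Big(\sum_{l\ne j}\cot\phi_{jl}\Big)^2=\sum_{j\ne l}\frac1{\sin^2\phi_{jl}}-\frac{n(n^2-1)}3 .
$$
It follows from $\cot a\cot b+\cot b\cot c+\cot c\cot a=1$ for $a+b+c=0$. Averaging it gives
$$
{\cal I}=\frac{\beta^2(n^2-1)}{12(\beta-1)}\le n^2,
$$
and so $\int|\partial_jf|\le n$ by the Cauchy--Schwarz inequality.

For large $n$, the interval $[-L,L)$ corresponds under $x=n\phi/2$ to an arc of length $4L/n$, divided into cells of length $4L/(nr)$. Let $Q_j$ be the operator which averages a function over the cell containing $\phi_j$ when $\phi_j$ lies in the arc, and leaves it unchanged otherwise. On an interval, the $L^1$ distance of a function from its mean is at most the length of the interval times the $L^1$ norm of its derivative. Together with rotation invariance, this gives
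$$
\|f-Q_jf\|_{L^1}\le\frac{4L}{nr}\int_{\phi_j\in{\rm arc}}|\partial_jf|=\frac{4L}{nr}\cdot\frac{4L}{2\pi n}\int|\partial_jf|\le\frac{3L^2}{nr}.
$$
The $Q_j$ are contractions on $L^1$, so $\|f-Q_1\cdots Q_nf\|_{L^1}\le3L^2/r$.

Now $Q_1\cdots Q_nf$ is the p.d.f.~obtained by moving each point of the arc to a uniform position in its cell. By (F1), the laws of the scaled configuration in the arc under $f$ and under $Q_1\cdots Q_nf$ converge weakly to $\PP_\beta$ and $\PP_\beta^{\,r}$. Total variation is lower semicontinuous under weak limits, so
$$
\|\PP_\beta-\PP_\beta^{\,r}\|_0\le3L^2/r .
$$

The variable $\#\omega$ has the same law under $\PP_\beta$ and under every $\PP^{\,r}_\beta$. So by Lemma \ref{l3} with $r=1$, the norms $\|\PP_\beta\|_{2h}=\|\PP_\beta^{\,r}\|_{2h}$ are bounded on $[2,3]$. The inequality $\|\lambda\|_h^2\le\|\lambda\|_0\|\lambda\|_{2h}$ now gives (\ref{real}). \hfill$\square$

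\subsection{The limit $r\to\infty$}

Let ${\cal K}$ be a compact subset of ${\rm Re}\,\beta>0$. Choose an open disc ${\cal D}$ which contains ${\cal K}\cup[2,3]$ and whose closure lies in the half plane. By the two constants theorem \cite[\S4.3]{Ra95} there is an $\alpha\in(0,1)$ such that every bounded analytic function $\Phi$ on ${\cal D}$ satisfies
$$
\sup_{\cal K}|\Phi|\le\Big(\sup_{[2,3]}|\Phi|\Big)^\alpha\Big(\sup_{\cal D}|\Phi|\Big)^{1-\alpha}.
$$
Applying bounded linear functionals shows that the same holds for functions with values in ${\cal M}_h$.

Take $\Phi(\beta)=\PP_\beta^{\,2r}-\PP_\beta^{\,r}$. Its norm is $O(r^{-1/2})$ on $[2,3]$ by Lemma \ref{l4}, and $O(r^{\alpha/4})$ on ${\cal D}$ by Lemma \ref{l3} with $\delta=\alpha/4$. Hence
$$
\sup_{\beta\in{\cal K}}\|\PP_\beta^{\,2r}-\PP_\beta^{\,r}\|_h\le Cr^{-\alpha/4}.
$$
This is summable over $r=1,2,4,\dots$. So along these values $\PP_\beta^{\,r}$ converges in ${\cal M}_h$, uniformly on compact subsets of the half plane, and the limit is analytic. For real $\beta>0$ it agrees with the weak limit, which is $\PP_\beta$. This proves Theorem \ref{t4}.

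Finally, for $h>0$ the map taking a measure in ${\cal M}_h$ to its $p$th factorial moment measure is bounded and linear. It takes each $\PP_\beta^{\,r}$ to an absolutely continuous measure. So for every $p$, the $p$-point correlation function of Sine$_\beta$ extends to an analytic function of $\beta$ in ${\rm Re}\,\beta>0$, with values in $L^1([-L,L]^p)$.

\end{document}
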